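# The Total Price of Annotation in Stream-based Active Learning with Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz contextual bandits in which a reward is observed only by paying an annotator, and the price is the $\beta$-th power of the width of a confidence interval supplied by the learner. We ask whether the learner can achieve sublinear regret while its total bill stays bounded. On cubes with uniformly distributed contexts, this is possible if and only if $\beta>3$, in every dimension. The algorithm walks between the arms of interest in very short steps, so that it never sends a wide interval to a new place. We determine the optimal trade-off between regret and bill up to logarithmic factors. For arbitrary context sequences in dimension $d_X\ge1$, the threshold becomes $\beta>d_X+2$, whatever the dimension of the arms. Without contexts, we characterize the compact metric spaces of arms that admit a bounded bill by a Steiner tree condition.

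## 1 Introduction

In stream-based active learning, the learner chooses which outcomes to have annotated. Song [1], followed by Song and Xu [2], proposed a contextual bandit model in which a query is cheaper when it comes with a narrow confidence interval for the expected reward. They showed that regret plus query cost is $\tilde O(T^{(d+1)/(d+2)})$, where $d$ is the total dimension of contexts and arms. Up to logarithms, this is the rate for free observations [3, 4].

That rate does not say how much the annotator must actually be paid. The algorithms of [1, 2] start every pair of context and arm clusters from the interval $[0,1]$. They therefore pay at least order $T^{d/(d+2)}$ on well-spread contexts, however large the price exponent $\beta$ is. Yet prices in this model fall as the learner learns, so the payments could conceivably be summable.

Suppose the reward at one arm is known to accuracy $h$. An arm at distance $h$ can then be learned to similar accuracy with about $h^{-2}$ queries, each of price about $h^\beta$. A walk of length $r$ in such steps costs about $rh^{\beta-3}$. If $\beta>3$, shorter steps make the walk arbitrarily cheap. The limit on the step is time: the walk needs $rh^{-3}$ queries, and each must wait for a suitable context. We show that no algorithm does substantially better than walking.

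Other work on costly bandit feedback uses prices or budgets that do not depend on the learner's knowledge [5, 6, 7, 8]. Khan [9] studies finite lifetime budgets for independent tasks with exogenous prices. We use successive elimination on dyadic cells as in [10], and change-of-measure arguments of the kind used for bandits [3] and honest confidence intervals [11]. Growing a well-understood region by the Lipschitz condition is familiar from safe exploration [12]. Kozma, Lotker and Stupp [13] relate power-weighted spanning trees to box dimension, and our Steiner tree lower bound uses the moat argument of [14].

The contributions of this paper are the following.

- For uniform contexts, we find the smallest bill for each target regret, up to logarithms (Theorems 1 and 2). At the minimax regret it is $\tilde\Theta(1+T^{(d+2-\beta)/(d+2)})$, a polynomial improvement on [1, 2] for every $\beta>2$. We also find the best regret exponent compatible with a bounded bill (Corollary 1).
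- We characterize when a bounded bill is possible on any compact metric space of arms (Theorem 3). Covering dimension does not decide this, and removing arms can make the bill unbounded.
- We obtain the exact thresholds, including the critical cases, for uniform contexts (Corollary 2) and for arbitrary context sequences (Theorem 4).

## 2 Problem Setup

### 2.1 Query Model

Unless stated otherwise, $\mathcal X=[0,1]^{d_X}$ and $\mathcal K=[0,1]^{d_A}$, with $d_X\ge0$, $d_A\ge1$ and $d=d_X+d_A$. Distances are in the sup norm. An instance assigns to each $z=(x,k)$ a reward distribution on $[0,1]$ whose mean $\mu(z)$ is 1-Lipschitz. Slot $t$ proceeds as follows.

1. A context $x_t$ arrives. In Section 3, contexts are independent and uniform.
2. The learner selects an arm $k_t$. We write $z_t=(x_t,k_t)$.
3. The learner may query ($q_t=1$) by sending an interval $[a_t,b_t]$ of width $w_t$. It then observes an independent reward drawn at $z_t$. It receives no other feedback.

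Algorithms may be randomized and may know the horizon $T$.

### 2.2 Performance Evaluation

Fix $\beta\ge1$. The **regret** and the **bill** are

$$R(T)=\sup E\sum_{t\le T}\Big[\max_k\mu(x_t,k)-\mu(z_t)\Big],\qquad B(T)=\sup E\sum_{t\le T}q_t\Big[w_t^\beta+\mathbf 1\{\mu(z_t)\notin[a_t,b_t]\}\Big],$$

with suprema over instances. A problem is **affordable** if some algorithm has $R(T)=o(T)$ and $B(T)=O(1)$.

The price in [1] is $c[w_t^\beta+\eta\delta_t^{\beta_2}]$, where $\beta_2\ge1$ and $\delta_t$ is a declared error level. A lower bound requires some rule that holds the learner to its declarations. Otherwise it could query with probability $\delta_t=t^{-2/3}$, send a single point as its interval, and buy order $T^{1/3}$ labels at bounded cost. Our fine for false intervals covers two natural rules:

- $\beta_2=1$, and the expected number of false intervals is at most $E\sum_tq_t\delta_t$;
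- $\beta_2$ is arbitrary, and the expected number of false intervals is bounded. This holds for valid summable levels, and the levels declared in [1] are summable.

Under either rule, the worst-case total price is $\Omega(B(T))-O(1)$. Conversely, our algorithms come with error bounds for individual queries whose sum is $O(1)$. Declaring these as $\delta_t$ adds only $O(1)$ to the price.

Below, $c$ and $C$ denote positive constants depending only on $d_X,d_A,\beta$, unless a subscript indicates further dependence. Define

$$H(T,r)=\max\Big\{(Tr^{d-1})^{-1/3},\ (r/T)^{1/(d_X+3)}\Big\},\qquad 
\Psi(T,\varepsilon)=\begin{cases}\varepsilon^{\beta-d-2},&\beta\le3,\\ \varepsilon^{1-d}H(T,\varepsilon)^{\beta-3},&\beta>3.\end{cases}$$

Thus $H(T,r)$ is the smallest step $h$ satisfying both $r^{1-d}h^{-3}\le T$ and $rh^{-3-d_X}\le T$. The first condition allows enough queries for $r^{-d}$ walks of length $r$. The second allows one walk enough time to wait for its contexts. We will show that $1+\Psi$ is, up to logarithms, the price of regret $\varepsilon T$.

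## 3 Active Learning by Walking

### 3.1 Walking Algorithm

Fix $\varepsilon=2^{-I}$ with $I\ge1$ and $T\ge\varepsilon^{-(d+2)}$. The algorithm uses the following notions.

- **Measurement.** A level-$j$ measurement at $z=(x,k)$ averages $\lceil\beta j\rceil4^j$ queries of arm $k$ at contexts within $2^{-j}$ of $x$. At level 0 the estimate is $1/2$. For $j\ge1$, a measurement is *guided* by an earlier one of level at least $j-1$, taken within $2^{1-j}$ of $z$. Its intervals are centered at the guide's estimate and have radius $7\cdot2^{-j}$.

- **Scales.** For $0\le i\le I$, let $r_i=2^{-i}$ and $T_i=\varepsilon T/r_i$. If $\beta\le3$, put $h_i=r_i$. If $\beta>3$, let $h_i$ be $H(T_i,r_i)$ rounded down to a power of two. Since $T_i\ge r_i^{-(d+2)}$, in both cases
$$h_i\le r_i,\qquad h_{i-1}\le Ch_i,\qquad r_i^{1-d}h_i^{-3}+r_ih_i^{-3-d_X}\le CT_i.\tag{1}$$

- **Cells and bins.** The cells of epoch $i$ are the half-open dyadic cubes of side $r_i$ in $\mathcal X\times\mathcal K$. Its bins are the dyadic cubes of side $h_i$ in $\mathcal X$.

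- **Anchors and stations.** Each cell $Q$ has an anchor in $Q$, chosen in Lemma 2. The root's anchor is the origin. For $i\ge1$, divide the segment from the parent's anchor to the anchor of $Q$ into $L_i=2r_i/h_i$ equal steps. The endpoints of the steps are the stations of $Q$, and the last station is its anchor. Each step has length at most $h_i$.

**Algorithm 1 (Walking).**

1. Take measurements of levels $1,\dots,\log_2(1/h_0)$ at the origin, each guided by the preceding one. The last estimate is the root's estimate. The root survives epoch 0.
2. For $i=1,\dots,I$, the active cells are the children of the survivors of epoch $i-1$.
   - Run stages $l=1,\dots,L_i$. In stage $l$, query the arm of the $l$-th station of each active cell $m_i=\lceil2h_i^{-2}\ln T\rceil$ times, at contexts in that station's bin. The average is the station's estimate.
   - Center these intervals at the preceding station's estimate, or the parent's estimate if $l=1$. Use radius $4\max(h_{i-1},h_i)$.
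   - A cell's estimate is that of its anchor. An active cell survives if its estimate is within $6r_i$ of the best among active cells over the same context cube.
3. Whenever a slot is not needed for a query, including after epoch $I$, play an arm $k$ such that $(x_t,k)$ lies in a survivor of the last completed epoch.

### 3.2 Regret and Bill Analysis

**Lemma 1.** A level-$j$ measurement has error greater than $2^{1-j}$ with probability at most $2\cdot4^{-\beta j}$. For $j\ge1$, its expected bill is at most $Cj2^{-(\beta-2)j}$.

*Proof.* The bias is at most $2^{-j}$, so the first claim follows from the Azuma–Hoeffding inequality. If the guide is accurate, its estimate is within $(4+2+1)2^{-j}$ of every queried mean. The expected bill is therefore at most $\lceil\beta j\rceil4^j[(14\cdot2^{-j})^\beta+2\cdot4^{-\beta(j-1)}]$. □

**Lemma 2.** The anchors can be chosen so that, in every stage of every epoch $i$, each bin contains the contexts of at most $\lambda_i=C(r_i^{-d}h_i^{d_X}+\ln T)$ stations.

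*Proof.* For $i=1$ there are only $2^d$ cells. Choose all non-root anchors independently and uniformly in their cells, and fix $i\ge2$, a stage and a bin. A station is a convex combination of two anchors, one of weight at least $1/2$. Its context thus falls in the bin with probability at most $(2h_i/r_i)^{d_X}$. Only $2^{d_X}r_i^{-d_A}$ cells can contribute, so the load $Y$ has mean at most $4^{d_X}r_i^{-d}h_i^{d_X}$.

Grouped by parent, $Y$ is a sum of independent variables in $[0,2^d]$. Hence $P(Y>2EY+2^du)\le e^{-u}$. By (1), there are at most $CT$ triples of epoch, stage and bin. Take $u=C\ln T$ and apply a union bound. □

**Theorem 1.** Algorithm 1 satisfies
$$R(T)\le C\varepsilon T\ln^3T,\qquad B(T)\le C\big(1+\Psi(T,\varepsilon)\ln^2T\big).$$

*Proof.* By (1), there are at most $CT$ stations. Each completed station of epoch $i$ has error at most $2h_i$, except with probability $2T^{-4}$. The event that one fails contributes $O(1)$ to the regret and to the expected number of false intervals. Assume that none fails.

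*Regret.* A cell's estimate is within $3r_i$ of $\mu$ throughout the cell. By induction, every pair of a context and an optimal arm stays in a survivor. Consequently, every point of a survivor of epoch $i$ has gap at most $12r_i$. All points played in epoch $i$, including queried ones, lie in survivors of epoch $i-1$.

A stage is over once every bin has received $\lambda_im_i$ contexts. By a Chernoff bound, this happens with probability at least $1/2$ in any $2\lambda_im_ih_i^{-d_X}$ slots. By (1), the expected length of epoch $i$ is at most
$$CL_i\lambda_im_ih_i^{-d_X}\le CT_i\ln^2T.$$
Its regret is therefore at most $C\varepsilon T\ln^2T$. Step 1 takes at most $Ch_0^{-2-d_X}\ln T\le C\varepsilon T\ln T$ slots in expectation. The regret after epoch $I$ is at most $12\varepsilon T$. Summing over $I\le\log_2T$ epochs proves the first bound.

*Bill.* In Step 2, an interval is correct whenever its center is accurate. The widths in epoch $i$ contribute at most
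$$r_i^{-d}L_im_i(Ch_i)^\beta\le Cr_i^{1-d}h_i^{\beta-3}\ln T.\tag{2}$$
If $\beta\le3$, Step 1 is empty, the root's estimate is accurate, and (2) is at most $C\Psi\ln T$.

If $\beta>3$, Step 1 costs $O(1)$ by Lemma 1. An inaccurate root estimate causes at most $2^dm_1\cdot2h_0^{2\beta}$ false intervals in expectation. This is $O(T^{-c})$, because $h_0\le T^{-c}$. Finally, the logarithm of $r^{1-d}H(\varepsilon T/r,r)^{\beta-3}$ is convex in $\ln r$. Its maximum on $[\varepsilon,1]$ is thus attained at an endpoint, where the values are $\Psi$ and $O(T^{-c})$. Summing (2) finishes the proof. □

### 3.3 A Lower Bound

Let $\varepsilon=2^{-I}$. In this subsection, cells have side $\varepsilon$, and $c_Q$ is the center of cell $Q$. We use Bernoulli rewards and the following notions.

- **Tents.** For each power of two $s\in[1/T,\varepsilon]$ and each $v\in s\mathbb Z^d\cap[0,1]^d$, let $\psi_{s,v}(z)=(s-\|z-v\|)_+$. Let $\xi_{s,v}$ be independent fair bits.

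- **Bumps.** Independently for each dyadic context cube $X$ of side $\varepsilon$, choose no cell with probability $1/2$. Otherwise choose a uniformly random cell over $X$.

- **The random instance.** With $\kappa=2^{-d-9}/\log_2T$, put
$$\mu(z)=\frac12-\kappa\sum_{s,v}\xi_{s,v}\psi_{s,v}(z)+\frac12\sum_{Q\text{ chosen}}\Big(\frac\varepsilon{16}-\|z-c_Q\|\Big)_+.$$
At most $2^d$ tents of each scale are positive at any point. Hence $\mu$ is 1-Lipschitz and takes values in $[1/4,3/4]$, and the tent term has size at most $\varepsilon/256$.

- **Full balls.** A closed ball of radius $r$ is *full* once it contains at least $r^{-2}/64$ queries. A cell $Q$ is *visited* if the ball of radius $\varepsilon/16$ about $c_Q$ is full by time $T$.

Two Bernoulli laws with means in $[1/4,3/4]$ differing by $\Delta$ have KL and $\chi^2$ divergences at most $6\Delta^2$.

**Lemma 3.** If $T\ge8(16/\varepsilon)^{d_X}$ and $R(T)\le c\varepsilon T$, then the number $V$ of visited cells satisfies $EV\ge\varepsilon^{-d}/16$.

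*Proof.* Fix $X$. Condition on the contexts, the bits, and the choices over all other context cubes. Let $N$ count the slots whose context is within $\varepsilon/32$ of the center of $X$. Its unconditional mean is $\bar N=T(\varepsilon/16)^{d_X}\ge8$, so $N\ge\bar N/2$ with probability at least $1/2$. Assume this holds.

For a cell $Q$ over $X$, let $f_Q$ be the fraction of these slots with $z_t\in Q$. Write $P_Q$ for the law when $Q$ is chosen, and $P_\emptyset$ for the law when no cell over $X$ is chosen. Under $P_Q$, each of these slots with $z_t\notin Q$ has regret at least $\varepsilon/128$.

Stop the process just before revealing the reward of the query that makes $Q$ visited. The stopped laws have KL divergence at most $4\varepsilon^{-2}\cdot6(\varepsilon/32)^2$, so their total variation distance is at most $1/8$. The variable $(1-f_Q)\mathbf 1\{Q\text{ unvisited}\}$ is determined by the stopped process. Therefore
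$$E_Q(1-f_Q)\ge\tfrac78-E_\emptyset f_Q-P_\emptyset(Q\text{ visited}).$$

Average over $Q$, and note that the average of $f_Q$ is at most $1/2$. Let $\pi_X$ be the conditional expected fraction of visited cells over $X$, and let $R_X$ be the conditional expected regret in $X$. We obtain
$$2\pi_X+\frac{512R_X}{\varepsilon\bar N}\ge\frac38.$$
Taking expectations and averaging over $X$ gives $2\varepsilon^dEV+512\cdot16^{d_X}R(T)/(\varepsilon T)\ge3/16$. □

From now on, assume $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, and $T\ge\varepsilon^{-(d+2)}$. Set $\ell=c_1H(T,\varepsilon)$, where $2^{d_X+5}c_1^3=1/256$. Then $c_1T^{-1/3}\le\ell\le T^{-1/(d+2)}$.

We track how far the learner's knowledge has advanced into a cell $Q$. Let $y(z)=\varepsilon/2-\|z-c_Q\|$ be the depth of $z$. Define the **front**
$$\Phi_t=\max\Big\{0,\ \sup\{y(z)-4r:\text{ the ball of radius } r \text{ about } z\text{ is full after slot }t\}\Big\}.$$
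It is nondecreasing, starts at 0, and reaches $\varepsilon/4$ if $Q$ is visited. A query in $Q$ has **lead** $g_t=(y(z_t)-\Phi_{t-1})_+$. It is **long** if $g_t\ge\ell$, and **short** otherwise.

**Lemma 4.** There is an event $G_1$, of probability at least $1-1/64$, on which
$$5\sum_{t\text{ long}}g_t^3\ge\frac{\varepsilon V}4-\frac{\varepsilon^{1-d}}{256}.$$

*Proof.* Put $M=2^{-d_X-4}\ell^{-2}$. Let $G_1$ be the event that no cube of the context grid of side $\ell$ receives $M$ contexts within a window of at most $M\ell^{-d_X}/2$ slots. Each cube and window fails with probability at most $e^{-M/6}$. There are polynomially many in $T$, so $G_1$ has the stated probability.

Fix a visited cell $Q$ and $u\in(0,\varepsilon/4)$. At the first time that $\Phi$ exceeds $u$, some full ball has $y(z)-4r>u$. Enlarge it until $y(z)-4r=u$. At that time it holds at least $r^{-2}/64$ queries, all satisfying
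$$\Phi_{t-1}\le u,\qquad y(z_t)\ge u+3r.$$
Put $u$ in $U_1$ if $\sum_{t\text{ long},\,z_t\in Q}(y(z_t)-u)_+^2\,\mathbf 1\{\Phi_{t-1}\le u\}\ge9/128$, and in $U_2$ otherwise. The $t$-th term of this sum integrates over $u$ to at most $g_t^3/3$. Hence
$$|U_1|\le5\sum_{t\text{ long},\,z_t\in Q}g_t^3.$$

If $u\in U_2$, more than half of the ball's queries are short. This forces $3r<\ell$, so there are at least $\ell^{-2}/16$ short queries in the ball. They all occur during the window
$$W_u=\{t:u-\ell<\Phi_{t-1}\le u\}.$$
Each slot belongs to $W_u$ for a set of $u$ of measure at most $\ell$. If $Q$ receives $n_Q$ queries in all, it follows that $|U_2|\le16\ell^3n_Q$.

The contexts of these short queries meet at most $2^{d_X}$ grid cubes. On $G_1$, the window $W_u$ therefore has more than $M\ell^{-d_X}/2$ slots. This gives the second bound $|U_2|\le2^{d_X+5}\ell^{3+d_X}T$.

Summing over cells and using the definition of $H$,
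$$\sum_Q|U_2|\le2^{d_X+5}\min\{\ell^3T,\ \varepsilon^{-d}\ell^{3+d_X}T\}\le\varepsilon^{1-d}/256.$$
Since $|U_1|+|U_2|=\varepsilon/4$ for each visited cell, the lemma follows. □

**Lemma 5.** There is an event $G_2$, of probability at least $1-1/64$, such that
$$B(T)\ge c\kappa^\beta E\Big[\mathbf 1_{G_2}\sum_{t\text{ long}}g_t^\beta\Big].$$

*Proof.* For each tent, let $\Lambda_{s,v}$ be the running log-likelihood ratio of $\xi_{s,v}=1$ against $\xi_{s,v}=0$, with all other parameters at their true values. It changes only at queries in the tent's support. Given the instance, each increment has size at most $4\kappa s$ and conditional mean of size at most $6\kappa^2s^2$.

By the maximal Azuma inequality, $|\Lambda_{s,v}|\le1$ throughout the first $s^{-2}$ such queries, except with probability $2e^{-1/(512\kappa^2)}$. Let $G_2$ be the event that this holds for every tent. There are polynomially many tents and $\kappa^{-2}\ge\ln^2T$, so a union bound suffices.

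For a long query, let $s$ be the largest power of two not exceeding $g_t/16$. Then $s\in[1/T,\varepsilon]$. Let $v\in s\mathbb Z^d\cap[0,1]^d$ be nearest to $z_t$. The pair $(s,v)$ is determined before the reward is seen. By the definition of the front, the ball of radius $2s$ about $z_t$ is not yet full. It contains the tent's support, so on $G_2$ we have $|\Lambda_{s,v}|\le1$ just before this query.

Condition on the observed past, the current action, and all parameters except $\xi_{s,v}$. If $|\Lambda_{s,v}|\le1$, each value of this bit has posterior probability at least $1/4$. The two resulting values of $\mu(z_t)$ differ by at least $\kappa s/2$. So either $w_t\ge\kappa s/2$, or the interval is false with conditional probability at least $1/4$. In both cases the conditional expected bill is at least $(\kappa s/2)^\beta\ge(\kappa g_t/64)^\beta$. Sum over $t$. □

**Theorem 2.** Let $\varepsilon=2^{-I}\le\varepsilon_0$ and $T\ge\varepsilon^{-(d+2)}$. Every algorithm with $R(T)\le c\varepsilon T$ has
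$$B(T)\ge c\,\Psi(T,\varepsilon)/\ln^\beta T.$$

*Proof.* Let $G=G_1\cap G_2$. Since $V\le\varepsilon^{-d}$, Lemma 3 gives $E[V\mathbf 1_G]\ge\varepsilon^{-d}/32$. Lemma 4 then gives
$$E\Big[\mathbf 1_G\sum_{t\text{ long}}g_t^3\Big]\ge\varepsilon^{1-d}/1280.$$
A long query has $\ell\le g_t\le\varepsilon$. Hence $g_t^\beta\ge\varepsilon^{\beta-3}g_t^3$ if $\beta\le3$, and $g_t^\beta\ge\ell^{\beta-3}g_t^3$ if $\beta>3$. Apply Lemma 5. □

**Corollary 1.** Let $\beta>3$, and define
$$\theta=\frac{d-1}{\beta-3},\qquad\frac1{\alpha^*}=\max\{d+2,\ \ 3\theta+d-1,\ \ (d_X+3)\theta-1\}.$$
Regret $O(T^{1-\alpha})$ with a bounded bill is achievable for $\alpha<\alpha^*$ and is not achievable for $\alpha>\alpha^*$.

*Proof.* We have $\Psi=(H/\varepsilon^\theta)^{\beta-3}$. Take $\varepsilon\asymp T^{-\alpha'}$, with $\alpha'>0$ strictly between $\alpha$ and $\alpha^*$. Then $\Psi$ decays polynomially if $1/\alpha'$ exceeds the last two terms of the maximum. It grows polynomially if $1/\alpha'$ is smaller than either of them. Theorems 1 and 2 settle all cases except $\alpha>\alpha^*=1/(d+2)$. In that case, take $\alpha'$ just above $1/(d+2)$. Lemma 3 would force at least $\varepsilon^{-d-2}/4>T$ queries in expectation. □

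For example, when $d_X=d_A=1$, the exponent $\alpha^*$ equals $(\beta-3)/(7-\beta)$ for $3<\beta\le7/2$. It equals $(\beta-3)/\beta$ for $7/2\le\beta\le4$, and $1/4$ for $\beta\ge4$.

***Remark.*** For $\alpha<\alpha^*$, every part of the bill except Step 1 is $O(T^{-c_\alpha})$. Run Algorithm 1 on doubling horizons, resuming Step 1 instead of repeating it. This gives regret $O(T^{1-\alpha})$ at all times, with a finite expected bill over the entire infinite stream.

## 4 When Is a Bounded Bill Possible?

Theorem 2 loses logarithms, so it does not always decide the critical exponent. We now use a sharper argument on the flat instance, whose rewards are all Bernoulli$(1/2)$. Write $P_0$ for its law.

### 4.1 The Cost of Entering a Region

The next lemma holds on any compact metric space of context–arm pairs, with a fixed context sequence or no contexts. For a 1-Lipschitz function $f\ge0$, define the **layers** $Y_j=\{2^{-j-1}<f\le2^{-j}\}$. Let $N_j(f)$ count the queries in $Y_j$ with $w_t\ge2^{-j-4}$.

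**Lemma 6.** Suppose $R(T)=o(T)$ and $B(T)\le b$. The following holds for every $j_0$ that is sufficiently large in terms of $b$. Let $0\le\tilde f\le f\le2^{-j_0}$ be 1-Lipschitz functions. Suppose that, for some $\sigma>0$ and all large $T$,
$$\sum_{t\le T}\Big[\max_k\tilde f(x_t,k)-\min_k\tilde f(x_t,k)\Big]\ge2\sigma T.$$
Then
$$\liminf_{T\to\infty}E_0\sum_{j\ge j_0}\frac{N_j(f)}{j4^j}\ge\frac14.$$

*Proof.* Say that layer $j$ *fills* when it has received $m_j=j4^j$ queries.

*Some layer fills.* Consider the Bernoulli instances $\mu_\pm=1/2\pm(\tilde f-\sigma)_+$. For any sequence of arms, their two regrets sum to at least $\sigma T$. Let $A$ be the event that the regret computed under $\mu_+$ is at least $\sigma T/2$. Then $P_+(A)\to0$ and $P_-(A^c)\to0$.

If no layer fills, at most $M$ queries fall in $\{f>\sigma\}$, where $M$ does not depend on $T$. On that event $dP_0/dP_\pm\le2^M$. Hence
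$$P_0(\text{no layer fills})\le2^M[P_+(A)+P_-(A^c)]\to0.$$

*The first layer to fill receives wide intervals.* Put $\Delta_j=2^{-j-4}$. Suppose layer $j$ fills first and at least half of its first $m_j$ intervals are narrower than $\Delta_j$. Then at least $m_j/4$ of those $m_j$ intervals omit $1/2$, or at least $m_j/4$ omit $1/2+\Delta_j$. Let $A_j$ and $A_j'$ be these two events, each including the requirement that layer $j$ fills first. By Markov's inequality, $P_0(A_j)\le4b/m_j$.

Let $\chi_j$ be the trapezoid function equal to 1 on $[2^{-j-1},2^{-j}]$ and to 0 outside $(2^{-j-2},2^{-j+1})$. The Bernoulli instance $1/2+\Delta_j\chi_j(f)$ is 1-Lipschitz. Its law $P_j$ satisfies $P_j(A_j')\le4b/m_j$.

Stop when the first layer fills, or at time $T$. By then, at most $m_{j-1}+m_j+m_{j+1}\le10m_j$ queries have different laws under $P_0$ and $P_j$. The stopped likelihood ratio $Z=dP_0/dP_j$ therefore satisfies
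$$E_jZ^2\le(1+6\Delta_j^2)^{10m_j}\le2^j.$$
By Cauchy–Schwarz, $P_0(A_j')\le(2^j\cdot4b/m_j)^{1/2}\le2\sqrt b\,2^{-j/2}$.

For large $j_0$, the probabilities $P_0(A_j)+P_0(A_j')$ sum over $j\ge j_0$ to at most $1/4$. So for large $T$, with probability at least $1/2$, some layer has $N_j(f)\ge m_j/2$. □

### 4.2 General Arm Spaces

Let $(\mathcal K,\rho)$ be a compact metric space with at least two points and diameter at most 1. There are no contexts. For $\beta>2$, define the increasing function
$$\phi(h)=h^{\beta-2}\ln(e/h^{\beta-2}),\qquad0<h\le1,$$
with $\phi(0)=0$. For finite $F\subset\mathcal K$, let $\mathrm{St}(F)$ be the infimum of $\sum_{\{k,k'\}}\phi(\rho(k,k'))$, summed over the edges of a finite tree whose vertices lie in $\mathcal K$ and include $F$.

**Theorem 3.** The problem on $\mathcal K$ is affordable if and only if $\beta>2$ and $\sup_F\mathrm{St}(F)<\infty$.

*Proof. Sufficiency.* Let $W=\sup_F\mathrm{St}(F)$. Fix $\varepsilon$, and take a rooted tree of weight at most $W+1$ that contains an $\varepsilon$-net. Let $J$ be large. At the root, take successive measurements of levels $1,\dots,J$.

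Process the remaining vertices outwards. If the edge to a vertex has length in $(2^{-j},2^{1-j}]$, measure that vertex at levels $j,\dots,J$. The first measurement is guided by the parent's level-$J$ measurement, and each later one by its predecessor. By Lemma 1, this costs at most
$$C\sum_{i\ge j}i2^{-(\beta-2)i}\le C\phi(2^{-j}).$$
The total bill is at most $C(W+2)$, regardless of $\varepsilon$ and $J$.

Afterwards, play the empirically best vertex. For large $J$, this gives $\limsup_TR(T)/T\le2\varepsilon$. Let $\varepsilon$ tend to zero sufficiently slowly with $T$.

*Necessity.* Suppose $R(T)=o(T)$ and $B(T)\le b$. First let $\beta\le2$. Apply Lemma 6 to $f=\tilde f=\min\{2^{-j_0},\rho(\cdot,k_0)\}$ for any arm $k_0$. A query counted by $N_j$ costs at least $2^{-8}4^{-j}$, so $b\ge2^{-10}j_0$. This is impossible, since $j_0$ can be arbitrarily large.

Now let $\beta>2$, and fix $j_0$ and $F$. Let $D(k,k')$ be the infimum of the $\phi$-weights of finite chains from $k$ to $k'$. It is a pseudometric with $D\le\phi\circ\rho\le1$.

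For $u\in(0,1)$, join two points of $F$ if their $D$-distance is less than $2u$. Let $n(u)$ be the number of components. By Kruskal's algorithm, $\int_0^1(n(u)-1)\,du$ is half the weight of a minimum spanning tree of $(F,D)$. It is therefore at least $\mathrm{St}(F)/2$.

When $n(u)\ge2$, define for each component $\Gamma$
$$U_{u,\Gamma}=\{k:D(k,\Gamma)<u\},\qquad f_{u,\Gamma}=\min\{2^{-j_0},\ \rho(\cdot,\mathcal K\setminus U_{u,\Gamma})\}.$$
For fixed $u$, these sets are disjoint, open, nonempty and proper. So Lemma 6 applies to each $f=\tilde f=f_{u,\Gamma}$. By Fatou's lemma,
$$\frac{\mathrm{St}(F)}8\le\liminf_TE_0\int_{\{n(u)\ge2\}}\sum_\Gamma\sum_{j\ge j_0}\frac{N_j(f_{u,\Gamma})}{j4^j}\,du.\tag{3}$$

Fix a query at arm $k$ with width $w$. For each $u$, it is counted for at most one $\Gamma$. Suppose $k$ lies in layer $j>j_0$ of $f_{u,\Gamma}$. Then $k\in U_{u,\Gamma}$, which implies $D(k,\Gamma)=D(k,F)$. Also, some point outside $U_{u,\Gamma}$ is within $2^{-j}$ of $k$. Hence
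$$D(k,F)<u\le D(k,F)+\phi(2^{-j}).$$
Such $u$ have measure at most $\phi(2^{-j})$. For $j=j_0$, the measure is at most $1\le C_b\phi(2^{-j_0})$. The query therefore contributes to (3) at most
$$C_b\sum_{j\ge j_0:\ 2^{-j}\le16w}\frac{\phi(2^{-j})}{j4^j}\le C_bw^\beta.$$
Thus $\mathrm{St}(F)\le8bC_b$ for every $F$. □

**Corollary 2.** On cubes with uniform contexts, the problem is affordable if and only if $\beta>3$.

*Proof.* Corollary 1 gives sufficiency. For necessity, restrict to instances that ignore the context. The contexts are then only a source of randomness, so Theorem 3 applies to $\mathcal K$. It remains to treat $2<\beta\le3$.

Let $F=\{(i/n,0,\dots,0):0\le i\le n\}$. Projecting a tree onto the first coordinate does not increase its weight. On a line, the path through consecutive points is a minimum spanning tree for any increasing edge weight. Here that path has length 1, and all its edges have length at most $1/n$. Since $\phi(h)\ge(\beta-2)h\ln n$ for $h\le1/n$, we get $\mathrm{St}(F)\ge(\beta-2)\ln n\to\infty$. □

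***Remark.*** Let $\mathcal K$ be the product of two middle-third Cantor sets. Its $4^i$ squares of generation $i$ are at mutual distance at least $3^{-i}$, so $\sup_F\mathrm{St}(F)\ge(4^i-1)\phi(3^{-i})$. Joining the lower-left corner of each square to that of its parent shows that $\sup_F\mathrm{St}(F)\le\sum_{i\ge1}4^i\phi(3^{1-i})$. Hence this space is affordable exactly when $\beta>2+\log_34\approx3.26$. At $\beta=3.2$, the full square is affordable and this subset is not.

### 4.3 Arbitrary Context Sequences

We return to cubes. The contexts are now fixed in advance and unknown to the learner. The suprema defining $R$ and $B$ also range over context sequences.

**Theorem 4.** For $d_X\ge1$ and any $d_A\ge1$, the problem is affordable if and only if $\beta>d_X+2$.

*Proof. Necessity.* Suppose $R(T)=o(T)$ and $B(T)\le b$. For $j\ge j_0$, let the contexts cycle through the grid of spacing $2^{-j}$. For each grid point $x$, apply Lemma 6 to
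$$f(x',k)=(2^{-j}-\|x'-x\|)_+,\qquad\tilde f=\min\{f,k^{(1)}\},$$
where $k^{(1)}$ is the first coordinate of $k$. Only layer $j$ can receive queries. For large $T$, the context $x$ thus receives in expectation at least $j4^j/8$ queries of width at least $2^{-j-4}$. Summing over the grid gives $b\ge cj2^{j(d_X+2-\beta)}$. Since $j$ is arbitrary, $\beta>d_X+2$.

*Sufficiency.* Fix $\varepsilon=2^{-I}$ and a level $J\ge I$. Call dyadic context cubes of side $\varepsilon$ *clusters*, and those of side $2^{-J}$ *bins*.

Every dyadic context cube of level $1\le j\le J$ is assigned a *base measurement*. This is a level-$j$ measurement at the cube's center with arm 0, guided by that of its parent. Each slot serves the coarsest unfinished base measurement among the cubes containing $x_t$. If there is none, the slot is *free*. Base measurements use a number of slots bounded independently of $T$. By Lemma 1, their bill is at most
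$$C\sum_jj2^{j(d_X+2-\beta)}\le C.$$

Fix a path of at most $C_\varepsilon2^J$ arms that starts at 0, has steps at most $2^{-J}$, and passes through an $\varepsilon$-net. A *tour* in a bin takes level-$J$ measurements along this path, at the bin's center. The first is guided by the bin's base measurement, and each later one by its predecessor.

A tour costs at most $C_\varepsilon J2^{-(\beta-3)J}$, and $\beta>3$. Choose $J$ so that this cost is at most $\varepsilon^{d_X}$, and so that all of a tour's measurements are accurate with probability at least $1-\varepsilon$. Let $n$ be the number of queries in a tour, and put $N=n2^{Jd_X}$.

Mark each free slot independently with probability $\pi=T^{-2/3}$. In an unsolved cluster, a marked slot starts a tour in its bin, unless one is already running there. A running tour uses every arrival in its bin, and unused slots play any arm. When a tour finishes, its cluster is *solved*. The cluster's other tours are dropped, and the finished tour's empirically best arm is played there from then on. This schedule does not depend on the rewards, so Lemma 1 applies conditionally on the marks.

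The first tours of the $\varepsilon^{-d_X}$ clusters cost at most 1 in total. Any other tour starts while an earlier one is running. For this to happen at slot $t$, there must be a mark at $t$ and a mark among the last $n$ earlier arrivals of some bin. The latter form a deterministic set of at most $N$ slots. The expected number of additional tours is thus at most $T\pi^2N\to0$.

Every mark in an unsolved cluster starts or serves a tour, so the cluster receives at most $N$ marks while unsolved. Its expected number of free slots while unsolved is therefore at most $N/\pi=o(T)$. Once it is solved, the expected regret per slot is at most $C\varepsilon$.

Thus $\limsup_TR(T)/T\le C\varepsilon$ and $\limsup_TB(T)\le C$, with $C$ independent of $\varepsilon$. Let $\varepsilon$ tend to zero sufficiently slowly. □

## 5 Conclusions

When annotation is priced by the learner's uncertainty, the order in which arms are explored can decide whether the total payment is finite. With uniform contexts on cubes, the critical price exponent is 3 in every dimension, and walking attains the optimal trade-off between regret and bill up to logarithms. With arbitrary context sequences, the critical exponent is $d_X+2$. On general arm spaces, affordability is a Steiner tree property. We have not determined the logarithmic factors in the trade-off, the full trade-off for arbitrary context sequences, or the threshold when contexts react to the learner's queries.

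## References

[1] L. Song. Stream-based online active learning in a contextual multi-armed bandit framework. arXiv preprint, 2016.

[2] L. Song and J. Xu. A contextual bandit approach for stream-based active learning. arXiv:1701.06725, 2017.

[3] A. Slivkins. Contextual bandits with similarity information. *JMLR*, 15, 2014.

[4] T. Lu, D. Pál and M. Pál. Contextual multi-armed bandits. *AISTATS*, 2010.

[5] Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

[6] A. Tucker, C. Biddulph, C. Wang and T. Joachims. Bandits with costly reward observations. *UAI*, 2023.

[7] Y. Efroni, N. Merlis, A. Saha and S. Mannor. Confidence-budget matching for sequential budgeted learning. *ICML*, 2021.

[8] N. Merlis, Y. Efroni and S. Mannor. Query-reward tradeoffs in multi-armed bandits. arXiv:2110.05724, 2021.

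[9] K. Khan. Finite energy and unbounded cumulative reward in sequential decision-making with paid observations. arXiv:2612.32837, 2026.

[10] V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. *Annals of Statistics*, 41, 2013.

[11] M. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25, 1997.

[12] Y. Sui, A. Gotovos, J. Burdick and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

[13] G. Kozma, Z. Lotker and G. Stupp. The minimal spanning tree and the upper box dimension. arXiv:math/0311481, 2003.

[14] A. Agrawal, P. Klein and R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, 24, 1995.
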